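# Repairing Entropy-based Uncertainty Quantification in Regression: An Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bülte et al. (2026a) proposed six axioms for uncertainty measures in regression. The entropy-based measure fails two of them: it can be negative, and it need not respect the convex order outside the log-concave laws. Later work has replaced entropy by other functionals. We ask whether it can instead be repaired, keeping its ranking of log-concave laws, and we determine all repairs. Among lower semicontinuous decompositions of the usual form, five of the axioms force the functional to be a multiple of $\exp(\kappa h^*/d)$ with $0<\kappa\le1$. Here $h^*$ is the entropy of the log-concave maximum likelihood projection and $d$ is the dimension of the target. The remaining axiom requires epistemic uncertainty to vanish only at point masses, and no repair satisfies it on all identifiable families. However, every repair satisfies all six axioms for Gaussian ensembles, deep evidential regression, univariate finite Gaussian mixtures, and multivariate ones with a widest component.

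## 1 Introduction

Predictive uncertainty is commonly split into an *aleatoric* part, caused by noise in the outcome, and an *epistemic* part, caused by ignorance of the model. The standard split uses entropy, conditional entropy and mutual information. Since neither part is observed, such decompositions are often judged against axioms (Wimmer et al., 2023).

For regression, Bülte et al. (2026a) formulated six axioms and found two defects of differential entropy. It takes negative values, and a change of units can reverse whether aleatoric or epistemic uncertainty is larger. It can also decrease under a mean-preserving spread. They showed that the second defect disappears within log-concave families.

Measures that satisfy the axioms are now available, notably those based on the energy score (Bülte et al., 2026b). They depart from entropy even on log-concave laws, where its ranking raises no objection. This suggests a question: *which measures satisfy the axioms and still rank log-concave laws as entropy does?*

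The obvious attempt fails. Replace the entropy $h$ by $e^{\kappa h/d}$ for any $\kappa>0$, and take the ensemble with members $\mathcal N(0,I)$ and $\mathcal N(0,\sigma^2I)$. As $\sigma\downarrow0$, the entropy of the mixture tends to $-\infty$. Total uncertainty therefore tends to zero while aleatoric uncertainty does not, and epistemic uncertainty becomes negative.

**Contributions.** We show that the two monotonicity axioms leave no freedom outside the log-concave class: every law must receive the uncertainty of its log-concave projection. After this correction, exponentiation is admissible exactly for $0<\kappa\le1$ (Proposition 5.2). We then identify when the resulting epistemic uncertainty vanishes. This gives an impossibility result for general families (Proposition 5.4) and a characterization by all six axioms on Gaussian mixtures (Proposition 5.6). For every repair, the epistemic share of total uncertainty is invariant under all invertible affine maps of the target.

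## 2 Representing and quantifying uncertainty

Let $\mathcal P$ be the set of laws on $\mathbb R^d$ with a Lebesgue density and a finite first moment, equipped with the Wasserstein distance $W_1$. Let $\mathcal L\subset\mathcal P$ be the log-concave laws, which we identify with their upper semicontinuous densities. We write $h$ for differential entropy and $\le_{\rm cx}$ for the convex order.

### 2.1 Uncertainty Representation

A *family* is a measurable map $\theta\mapsto P_\theta\in\mathcal P$ on a Euclidean parameter set $\Theta$. It is *identifiable* if this map is injective. A second-order distribution $Q$ is the law of a random parameter $\vartheta$, and $\overline P=\mathbb E_Q[P_\vartheta]$ is its predictive mixture. We consider those $Q$ for which $\overline P\in\mathcal P$ and the expectation in (1) is finite.

### 2.2 Uncertainty Quantification

A *generator* is a lower semicontinuous map $H:\mathcal P\to\mathbb R$. It defines total, aleatoric and epistemic uncertainty by

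$$
\mathrm{TU}(Q)=H(\overline P),\qquad \mathrm{AU}(Q)=\mathbb E_Q[H(P_\vartheta)],\qquad \mathrm{EU}(Q)=\mathrm{TU}(Q)-\mathrm{AU}(Q).\tag{1}
$$

Both the entropy- and the variance-based decomposition follow the pattern (1).

### 2.3 Log-concave Projection

For $P\in\mathcal P$, define

$$
h^*(P)=\inf_{f\in\mathcal L}\mathbb E_P[-\log f],\qquad R(P)=\exp\big(h^*(P)/d\big).
$$

We call $R(P)$ the *entropic width* of $P$. By Gibbs' inequality, $h^*=h$ on $\mathcal L$.

We use the following results of Dümbgen et al. (2011, Theorems 2.2 and 2.15, Remarks 2.3 and 2.4). They hold for every law with a finite first moment that is not concentrated on a hyperplane.

- **(F1)** The infimum is finite and is attained at a unique $P^*\in\mathcal L$, the *log-concave projection*. Its density $p^*$ is positive on the interior of the convex hull of the support of $P$.
- **(F2)** $P^*\le_{\rm cx}P$.
- **(F3)** Projection commutes with invertible affine maps $y\mapsto Ay+v$. Such a map multiplies $R$ by $|\det A|^{1/d}$.
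- **(F4)** $h^*$ is continuous in $W_1$.

We also use two facts about a density $f\in\mathcal L$.

- **(F5)** $f(y)\le e^{a-b|y|}$ for some $a\in\mathbb R$ and $b>0$ (Samworth, 2018, Lemma 2.2).
- **(F6)** The function $t\mapsto t^d\int f^t$ is log-concave on $(0,\infty)$, and $h(f)\le d-\log\|f\|_\infty$ (Fradelizi et al., 2016, Theorem 2.9 and Corollary 4.5).

## 3 Formal Properties

Write $Q_l\le^2_{\rm cx}Q_u$ if $\mathbb E_{Q_l}[\Phi(P_\vartheta)]\le\mathbb E_{Q_u}[\Phi(P_\vartheta)]$ for every measurable convex $\Phi:\mathcal P\to\mathbb R$ for which both sides exist. For a given family, the axioms of Bülte et al. (2026a) are as follows.

> **A0.** TU, AU and EU are non-negative.
>
> **A1.** $\mathrm{EU}(Q)=0$ exactly when $Q$ is a point mass.
>
> **A2.** $Q_l\le^2_{\rm cx}Q_u$ implies $\mathrm{EU}(\delta_\theta)\le\mathrm{EU}(Q_l)\le\mathrm{EU}(Q_u)$.
>
> **A3.** $P_{\theta_l}\le_{\rm cx}P_{\theta_u}$ implies $\mathrm{AU}(\delta_{\theta_l})\le\mathrm{AU}(\delta_{\theta_u})$.
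>
> **A4.** Translating the target leaves TU, AU and EU unchanged.
>
> **A5.** Scaling the target by $a>0$ turns each $M\in\{\mathrm{TU},\mathrm{AU},\mathrm{EU}\}$ into $g(a)M+c(a)$, for nondecreasing functions $g>0$ and $c$ that may depend on $M$.

Axioms A4 and A5 apply to families closed under the respective operation. We add one property, which states what a repair must preserve.

**Definition 3.1 (Entropy consistency).** A generator $H$ is **entropy-consistent** if

$$
H(f_1)\le H(f_2)\iff h(f_1)\le h(f_2)\qquad\text{for all }f_1,f_2\in\mathcal L .
$$

This condition is purely ordinal and concerns only log-concave laws. Under A4 it can be read as a statement about epistemic uncertainty. Take a location model with noise density $f_1$ and second-order density $f_2$, and then exchange the two. Both models have predictive density $f_1*f_2$, so their epistemic uncertainties differ by $H(f_2)-H(f_1)$. Entropy consistency says that EU orders each such pair as mutual information does.

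## 4 Comparison with Entropy and Variance

The entropic width lies between the two classical measures. Gibbs' inequality and a Gaussian choice of $f$ give, for $P$ with finite variance,

$$
e^{h(P)/d}\;\le\;R(P)\;\le\;\sqrt{2\pi e}\,(\det\operatorname{Cov}P)^{1/(2d)}\;\le\;\sqrt{2\pi e\operatorname{tr}(\operatorname{Cov}P)/d}.
$$

If all $P_\theta$ are log-concave, the generator $h^*$ leaves the entropy-based AU unchanged. Its EU is the mutual information plus $D_{\rm KL}(\overline P\,\|\,\overline P^*)$. The following examples use $H=R$ and $d=1$.

*Deep Ensembles.* For members $\mathcal N(\mu_m,\sigma_m^2)$, AU is $\sqrt{2\pi e}$ times the average of the $\sigma_m$. Consider two members with means $\pm\mu$ and common variance $\sigma^2$. For $0\le\mu\le\sigma$ the mixture is log-concave, and $\mathrm{EU}/\mathrm{TU}=1-e^{-\mathrm{MI}}$, where MI is the mutual information. As $\sigma\downarrow0$, MI saturates at $\log2$. In contrast, $\mathrm{EU}\to2\mu$ by (F4), because the limiting two-point law projects to the uniform law on $[-\mu,\mu]$.

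*Deep Evidential Regression.* For a Normal Inverse-Gamma distribution with parameters $(\gamma,\upsilon,\alpha,\beta)$ (Amini et al., 2020), the predictive mixture is a Student law. By (F3),

$$
\mathrm{TU}=R(t_{2\alpha})\sqrt{\frac{\beta(1+\upsilon)}{\alpha\upsilon}},\qquad 
\mathrm{AU}=\sqrt{2\pi e\beta}\;\frac{\Gamma(\alpha-1/2)}{\Gamma(\alpha)}.
$$

Both are finite for $\alpha>1/2$. At $\alpha=1$, where the variance-based measures diverge, the projection is a Laplace law (Dümbgen et al., 2011, Example 2.9) and $R(t_2)=2\sqrt2\,e$.

## 5 Assessment of Properties

All proofs are in Appendix A. We first explain why exponentiation works for $h^*$, although it fails for $h$.

Call $f\in\mathcal L$ *conical* with apex $y_0$ if $f(y)\propto e^{-N(y-y_0)}$, where $N:\mathbb R^d\to[0,\infty]$ is convex and positively homogeneous of degree one. Laplace and exponential densities are examples.

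**Proposition 5.1.** *For $f\in\mathcal L$, let*

$$
s_f(y)=R(f)\Big(1+\frac{-\log f(y)-h(f)}{d}\Big).
$$

*Then $s_f\ge0$ and $R(P)\le\mathbb E_P[s_f]$ for all $P\in\mathcal P$. Equality holds if $P^*=f$. If equality holds and $P^*\ne f$, then $f$ is conical and $P^*$ is a dilate of $f$ about its apex. In particular, $R$ is concave under mixing.*

Thus $(P,y)\mapsto s_{P^*}(y)$ is a non-negative proper scoring rule whose generalized entropy is $R$. Our main result says that every repair is a function of $R$.

**Proposition 5.2.** *Let $H$ be an entropy-consistent generator.*

1. *A2 and A3 hold on every family if and only if $H=\psi\circ R$ for a concave, strictly increasing $\psi:(0,\infty)\to\mathbb R$. In that case A4 also holds.*
2. *A0, A2, A3, A4 and A5 hold on every family if and only if*

$$
H=b\,R^\kappa\qquad\text{for some }b>0\text{ and }0<\kappa\le1.\tag{2}
$$

The two monotonicity axioms act from opposite sides. Axiom A3 gives $H(P)\ge H(P^*)$. Axiom A2 gives the reverse inequality, because a smooth, compactly supported density can be mixed in small proportion into a smooth, strongly log-concave one without leaving $\mathcal L$.

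In particular, $h^*$ is the only generator that equals $h$ on $\mathcal L$ and satisfies A2 and A3. Shannon's entropy power corresponds to $\kappa=2$ and is excluded. By (F3), an invertible affine map multiplies all three measures generated by (2) by the same factor. The comparison of AU with EU is therefore independent of units, even if each coordinate has its own unit.

It remains to assess A1.

**Proposition 5.3.** *Let $H=\psi\circ R$ with $\psi$ concave and strictly increasing. If A1 holds on a family, then $\theta\mapsto P_\theta^*$ is injective. The converse holds if $\psi$ is strictly concave or if no $P_\theta^*$ is conical.*

For $\kappa<1$, the generators (2) therefore satisfy all six axioms on every identifiable log-concave family. They also do so on every location-scale family $\mu+\sigma Z$ in $\mathcal P$, since the projection determines the width and the mean. For $\kappa=1$ the conical exception does occur: a Laplace ensemble whose members share their location has $\mathrm{EU}=0$.

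**Proposition 5.4.** *No entropy-consistent generator satisfies A2 and A3 on all families and A1 on all identifiable families.*

The obstruction is the pair of uniform and arcsine laws with which Bülte et al. (2026a) refute A3 for entropy. Every repair assigns zero epistemic uncertainty to an ensemble of these two laws.

A large class of Gaussian mixtures avoids this obstruction. For $d=1$, let $\mathcal G$ be the set of all finite mixtures of non-degenerate Gaussians. For $d\ge2$, we also require a *widest component*, meaning that $\Sigma_1-\Sigma_j$ is positive definite for all $j\neq1$. This includes all spherical mixtures with distinct variances.

Entropy does need a repair on $\mathcal G$. An equal mixture of narrow Gaussians of common variance at $-1,0,1$ is smaller in the convex order than the corresponding mixture at $-1,1$, yet it has larger entropy.

**Proposition 5.5.** *If $P\in\mathcal G$ has density $p$, then $p^*=p$ outside a compact set. Consequently, the projection is injective on $\mathcal G$, and no $P^*$ with $P\in\mathcal G$ is conical.*

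The projection merges the modes of the mixture but preserves its tails, and the tails determine the mixture.

**Proposition 5.6.** *A continuous, entropy-consistent generator satisfies A0–A5 on every identifiable family contained in $\mathcal G$ if and only if it has the form (2).*

## 6 Related work

Concave uncertainty functionals go back to DeGroot (1962), and exponentiated entropy as a measure of spread to Campbell (1966). Our axioms and representation are those of Bülte et al. (2026a), who build on Wimmer et al. (2023). The comparison of entropies through log-concavity and the convex order also appears in Yu (2008).

Fishkov et al. (2025) and Bülte et al. (2026b) derive regression measures from proper scoring rules. The latter establish the desired properties for the energy score, which settles the existence of measures satisfying the axioms. Goring et al. (2026) use volumes of highest density regions, which they relate to a trimmed, exponentiated entropy. They replace the convex order by a different order and give up the additive decomposition. These works construct and assess particular measures, whereas we determine all measures compatible with the entropy ranking.

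The closest mathematical work is Dümbgen et al. (2011), whose profile log-likelihood is $-h^*$. They establish the concavity of $h^*$ with its equality case (Remark 2.5). They also show agreement in the tails for certain univariate densities (Remark 2.11). Proposition 5.1 strengthens the first statement to concavity of $e^{h^*/d}$, and Proposition 5.5 is a multivariate counterpart of the second. Koenker and Mizera (2010) show that the log-concave maximum likelihood estimator maximizes entropy under a convex order constraint.

Proposition 5.1 rests on (F6), which is a form of the sharp varentropy bound of Nguyen and of Wang (see Fradelizi et al., 2016). We are not aware of an earlier axiomatic characterization of $h^*$ or of the generators (2).

## 7 Discussion

The entropy-based measure has a one-parameter family of repairs, up to a constant factor. Each projects onto the log-concave laws and then exponentiates the entropy. The price is that a repair cannot distinguish laws with the same projection. This loss is unavoidable in general, but it does not occur for Gaussian members or for mixtures in $\mathcal G$.

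**Limitations.** The results concern decompositions of the form (1), and so do not cover pairwise divergence measures. Lower semicontinuity cannot simply be dropped: doubling $R$ on all laws of infinite variance preserves entropy consistency, A0 and A2–A5. Proposition 5.4 concerns exact consistency, since adding any positive multiple of the energy entropy $\mathbb E|Y-Y'|$, with $Y,Y'\sim P$ independent, to $R$ restores A1. We make no claim about downstream performance, and the projection is expensive to compute in high dimension.

**Future work.** We do not know whether the projection is injective on all finite Gaussian mixtures when $d\ge2$. A positive answer would remove the widest-component condition from Proposition 5.6.

## A Proofs of Propositions

### A.1 The entropic width

Let $U$ be lower semicontinuous and convex, with $0<\int e^{-U}<\infty$. Normalizing $e^{-U}$ shows that

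$$
h^*(P)\le J_P(U):=\mathbb E_P[U]+\log\int e^{-U}.\tag{3}
$$

By (F1), equality holds exactly when $p^*\propto e^{-U}$. By (F5), the Laplace transform $t\mapsto\int e^{-tU}$ is finite on $(0,\infty)$, and hence analytic there.

We will use the regularizations $U_L(y)=\inf_z\{U(z)+L|y-z|\}$. If $U\ge b|\cdot|-a$ and $L\ge b$, they are convex, Lipschitz and bounded below by $b|\cdot|-a$. They increase to $U$ as $L\to\infty$.

We also use Strassen's theorem (1965): $P\le_{\rm cx}P'$ if and only if there are $X\sim P$ and $Y\sim P'$ with $\mathbb E[Y\mid X]=X$.

**Lemma A.1.** *Let $P,P'\in\mathcal P$.*

1. *$h^*(P)=h(P^*)$, and hence $R(P)=R(P^*)$.*
2. *If $P\le_{\rm cx}P'$, then $R(P)\le R(P')$.*
3. *If $f\in\mathcal L$, $f\le_{\rm cx}P$ and $\mathbb E_P[-\log f]=h(f)$, then $P^*=f$.*

*Proof.* For part 1, put $U=-\log p^*$. The function $t\mapsto J_P(tU)$ is minimal at $t=1$. Its derivative there is $\mathbb E_P[U]-\mathbb E_{P^*}[U]$, which must vanish.

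For part 2, let $U$ be the negative log-density of $(P')^*$. Then $\mathbb E_P[U_L]\le\mathbb E_{P'}[U_L]$. Monotone convergence gives $h^*(P)\le\mathbb E_P[U]\le\mathbb E_{P'}[U]=h^*(P')$.

For part 3, part 2 gives $h(f)\le h^*(P)\le\mathbb E_P[-\log f]=h(f)$. Thus $f$ is the unique minimizer in (F1). ∎

*Proof of Proposition 5.1.* The second part of (F6) gives $s_f\ge0$. If $P^*=f$, Lemma A.1 gives $\mathbb E_P[s_f]=R(f)=R(P)$.

In general, put $U=-\log f$, $h=h(f)$ and $m=\mathbb E_P[s_f]/R(f)$. We may assume $m<\infty$, so that $\mathbb E_P[U]=h+d(m-1)$. Define

$$
G(t)=\log\int f^t+d\log t-(t-1)(d-h).
$$

This function is concave by (F6), and $G(1)=G'(1)=0$. Hence $G\le0$. Applying (3) to $tU$ yields

$$
h^*(P)\le h+d\,(tm-1-\log t)+G(t),\qquad t>0.
$$

If $m=0$, letting $t\to\infty$ contradicts (F1). We can therefore take $t=1/m$, which gives $h^*(P)\le h+d\log m$. This is the claimed inequality. It follows that $R(P)=\min_{f\in\mathcal L}\mathbb E_P[s_f]$, so $R$ is concave.

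*Equality.* Equality forces $p^*\propto f^{1/m}$ and $G(1/m)=0$. If $m=1$, then $P^*=f$. Otherwise, $G$ vanishes between $1$ and $1/m$ by concavity, and everywhere by analyticity. With $\tilde U=U-h+d\ge0$, this reads

$$
\int e^{-t\tilde U}=e^{h-d}\,t^{-d}\qquad\text{for all }t>0.
$$

Uniqueness of Laplace transforms gives $\operatorname{vol}\{\tilde U\le r\}=e^{h-d}r^d/d!$ for $r>0$. Thus $\inf\tilde U=0$. This value is attained at some $y_0$, since $\tilde U$ is lower semicontinuous and coercive.

The compact convex sets $K_r=r^{-1}(\{\tilde U\le r\}-y_0)$ decrease with $r$, by convexity of $\tilde U$. They have the same positive volume, so they coincide. Hence $\tilde U(y_0+\cdot)$ is positively homogeneous. So $f$ is conical, and $p^*\propto f^{1/m}$ is its dilate by the factor $m$. ∎

### A.2 The characterization

*Proof of Proposition 5.2.*

*Sufficiency.* Let $H=\psi\circ R$ with $\psi$ concave and strictly increasing. Lemma A.1 gives A3, and (F3) gives A4. With $f=\overline P^*$, Proposition 5.1 and Tonelli's theorem yield

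$$
\mathbb E_Q[R(P_\vartheta)]\le\mathbb E_Q\big[\mathbb E_{P_\vartheta}[s_f]\big]=\mathbb E_{\overline P}[s_f]=R(\overline P).\tag{4}
$$

Jensen's inequality then gives

$$
\mathrm{AU}(Q)\le\psi\big(\mathbb E_Q[R(P_\vartheta)]\big)\le\mathrm{TU}(Q).\tag{5}
$$

So $\mathrm{EU}(Q)\ge0=\mathrm{EU}(\delta_\theta)$. If $Q_l\le^2_{\rm cx}Q_u$, linear test functionals show that the predictive mixtures agree. The convex test functional $-H$ then gives $\mathrm{EU}(Q_l)\le\mathrm{EU}(Q_u)$, which proves A2.

For $H=bR^\kappa$, axiom A0 follows from (5) and $H>0$. By (F3), A5 holds with $g(a)=a^\kappa$ and $c=0$.

*Necessity in part 1.* On two-point families, A2 implies that $H$ is concave, and A3 implies that $H$ is monotone in the convex order. Gaussians realize every positive value of $R$. By entropy consistency, there is thus a strictly increasing $\psi:(0,\infty)\to\mathbb R$ with $H=\psi\circ R$ on $\mathcal L$. We prove

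$$
\psi(R(P))\le H(P)\le\psi(r)\qquad\text{for all }P\in\mathcal P\text{ and }r>R(P).\tag{6}
$$

The lower bound follows from (F2) and Lemma A.1, since $H(P)\ge H(P^*)=\psi(R(P))$. Steps 1 to 3 prove the upper bound.

*Step 1: a smooth comparison density.* Suppose that $P$ has a smooth, compactly supported density $p$, and let $r>R(P)$. By dominated convergence, a regularization $U_L$ of $-\log p^*$ satisfies $J_P(U_L)<d\log r$ for large $L$. Since $U_L$ is Lipschitz, mollification approximates it uniformly. After mollifying and adding $\delta|y|^2$ for a small $\delta>0$, we obtain a smooth $U$ with

$$
\nabla^2U\succeq2\delta I,\qquad J_P(U)<d\log r.
$$

Consider $J_P(tU)=\log\int e^{t(\mathbb E_P[U]-U)}$. It tends to infinity as $t\downarrow0$, by Fatou's lemma. It also tends to infinity as $t\to\infty$. Indeed, $U$ has a unique minimizer and $P$ is not a point mass, so the open set $\{U<\mathbb E_P[U]\}$ is nonempty.

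Choose a minimizing $t$, and let $f\propto e^{-tU}$. The first-order condition is $\mathbb E_f[U]=\mathbb E_P[U]$. Therefore

$$
h(f)=\mathbb E_P[-\log f]=J_P(tU)<d\log r.\tag{7}
$$

*Step 2: mixing within $\mathcal L$.* Put $f_\varepsilon=(1-\varepsilon)f+\varepsilon p$. Up to an additive constant,

$$
-\log f_\varepsilon=tU-\log\Big(1+\frac{\varepsilon}{1-\varepsilon}\,\frac pf\Big).
$$

The function $p/f$ is smooth and compactly supported, so the Hessian of the last term is uniformly $O(\varepsilon)$. Hence $f_\varepsilon\in\mathcal L$ for some $\varepsilon\in(0,1)$. Gibbs' inequality and (7) give

$$
h(f_\varepsilon)\le\mathbb E_{f_\varepsilon}[-\log f]=h(f).
$$

By entropy consistency and concavity,

$$
H(f)\ge H(f_\varepsilon)\ge(1-\varepsilon)H(f)+\varepsilon H(P).
$$

Thus $H(P)\le H(f)\le\psi(r)$.

*Step 3: general laws.* Given $P\in\mathcal P$ and $r>R(P)$, truncation and mollification give smooth, compactly supported $P_n\to P$ in $W_1$. By (F4), $R(P_n)<r$ eventually. Lower semicontinuity gives $H(P)\le\liminf H(P_n)\le\psi(r)$. This proves (6).

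*Step 4: concavity of $\psi$.* Let $Z$ have density proportional to $e^{-|y|/\tau}$, with $\tau$ chosen so that its entropic width is one. Fix $0<r_0<r_1$. For $r\in[r_0,r_1]$, let $P_r$ be the law of $\rho Z$, where $\rho\in\{r_0,r_1\}$ is independent of $Z$ and has mean $r$.

We have $\mathbb E[\rho Z\mid Z]=rZ$ and $\mathbb E|\rho Z|=\mathbb E|rZ|$. By part 3 of Lemma A.1, $P_r^*$ is the law of $rZ$. Hence $R(P_r)=r$.

The map $r\mapsto P_r$ is affine. So $u(r)=H(P_r)$ is concave, and therefore continuous on $(r_0,r_1)$. By (6), $u(r')\le\psi(r)\le u(r)$ whenever $r_0<r'<r<r_1$. Letting $r'\uparrow r$ gives $\psi=u$ on $(r_0,r_1)$.

Since $r_0$ and $r_1$ are arbitrary, $\psi$ is concave and continuous. Letting $r\downarrow R(P)$ in (6) gives $H=\psi\circ R$.

*Necessity in part 2.* By part 1, $H=\psi\circ R$. Apply A5 to AU at point masses in the family $\{\mathcal N(0,\sigma^2I):\sigma>0\}$. This gives

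$$
\psi(ar)=g(a)\psi(r)+c(a)\qquad\text{for all }a,r>0.
$$

The right derivative $\psi'$ is positive and nonincreasing, and $a\psi'(ar)=g(a)\psi'(r)$. Thus $\chi=\psi'/\psi'(1)$ is a positive, nonincreasing solution of $\chi(ar)=\chi(a)\chi(r)$. It follows that $\chi(r)=r^{\kappa-1}$ for some $\kappa\le1$.

Axiom A0 on the same family gives $\psi\ge0$. This excludes $\kappa\le0$, for which $\psi(0+)=-\infty$. Hence $\psi(r)=br^\kappa+b_0$ with $b>0$ and $b_0\ge0$. Finally, $c(a)=b_0(1-a^\kappa)$ must be nondecreasing, so $b_0=0$. ∎

### A.3 Vanishing epistemic uncertainty

*Proof of Proposition 5.3.* Suppose that $\theta_0\ne\theta_1$ and $P_{\theta_0}^*=P_{\theta_1}^*=f$. Take $Q=\frac12(\delta_{\theta_0}+\delta_{\theta_1})$. Then $f\le_{\rm cx}\overline P$ and $\mathbb E_{\overline P}[-\log f]=h(f)$, so $\overline P^*=f$ by Lemma A.1. Both members and their mixture have the same entropic width. Thus $\mathrm{EU}(Q)=0$, and A1 fails.

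Conversely, suppose that $\mathrm{EU}(Q)=0$, and put $f=\overline P^*$. Both inequalities in (5) are equalities. Since $\psi$ is strictly increasing, (4) is an equality too. Hence $R(P_\vartheta)=\mathbb E_{P_\vartheta}[s_f]$ almost surely. By Proposition 5.1, almost surely $P_\vartheta^*$ is either $f$ or a conical dilate of $f$.

If no $P_\theta^*$ is conical, this gives $P_\vartheta^*=f$. If $\psi$ is strictly concave, equality in (5) gives $R(P_\vartheta)=R(f)$ almost surely. The dilation factor is then one, and again $P_\vartheta^*=f$. In both cases, injectivity makes $Q$ a point mass. Point masses always have $\mathrm{EU}=0$ by (1). ∎

*Proof of Proposition 5.4.* By Proposition 5.2, such a generator has the form $\psi\circ R$. Let $f$ be uniform on $[0,1]^d$, and let $P$ be the product of $d$ arcsine laws on $[0,1]$.

In one dimension $f\le_{\rm cx}P$ (Bülte et al., 2026a, Appendix A). Products of martingale couplings extend this to every $d$. Moreover, $\mathbb E_P[-\log f]=0=h(f)$. Lemma A.1 gives $P^*=f=f^*$. By Proposition 5.3, A1 fails on the identifiable family $\{f,P\}$. ∎

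### A.4 Gaussian mixtures

*Proof of Proposition 5.5.* Write $p=e^{-V}$ and $p^*=e^{-U}$. By (F1), $U$ is finite and convex on $\mathbb R^d$. It is therefore locally Lipschitz and differentiable almost everywhere.

*Step 1: $V$ agrees with a convex function outside a compact set.* Let $\phi_1$ be the density of the widest component and $w_1$ its weight. Write $p=w_1\phi_1(1+\eta)$. Then $\eta$ is a finite sum of terms $e^{q_j}$, where each $q_j$ is a quadratic polynomial with negative definite leading part. So $\eta$ and its first two derivatives vanish at infinity, and $\nabla^2V\to\Sigma_1^{-1}$.

For $d=1$, merge identical components and treat each tail separately. Among the components of largest variance, choose the one whose mean lies furthest towards that tail. Each $q_j$ is then quadratic or linear and tends to $-\infty$ in that tail, so the same conclusion holds.

Choose a closed ball $B$ outside which $\nabla^2V\succ0$, and a number $v>\max_BV$. The function $W=\max(V,v)$ is constant near each point of $B$. Near any other point, it is a maximum of two convex functions. Thus $W$ is locally convex, and hence convex. It grows at most quadratically and equals $V$ outside the compact set $K=\{V\le v\}$.

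*Step 2: a coupling that preserves $\nabla U$.* By (F2), there are $X\sim P^*$ and $Y\sim P$ with $\mathbb E[Y\mid X]=X$. Lemma A.1 gives $\mathbb E[U(Y)]=\mathbb E[U(X)]<\infty$. The non-negative variable

$$
D=U(Y)-U(X)-\nabla U(X)\cdot(Y-X)
$$

satisfies $\mathbb E[D\mid X]=\mathbb E[U(Y)\mid X]-U(X)$. Hence $D=0$ almost surely. This means that the tangent plane of $U$ at $X$ also supports $U$ at $Y$. Since $Y$ has a density, $U$ is almost surely differentiable at $Y$. We conclude that, almost surely,

$$
\nabla U(Y)=\nabla U(X),\qquad\mathbb E[U(Y)\mid X]=U(X).\tag{8}
$$

*Step 3: the densities agree where $\nabla U$ is large.* Let $M$ bound $|\nabla U|$ on $K$. Let $S$ be the set of differentiability points of $U$ with $|\nabla U|>M$. Then $W=V$ on $S$, and $\mathbf 1_S(X)=\mathbf 1_S(Y)$ by (8). The conditional Jensen inequality for $W$, together with (8), gives

$$
\mathbb E\big[(W-U)(Y)\,\mathbf 1_S(Y)\big]\ge\mathbb E\big[(W-U)(X)\,\mathbf 1_S(X)\big].
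$$

All terms are integrable, since $P$ and $P^*$ have finite second moments and $U$ is integrable under both. The inequality reads

$$
\int_S(V-U)\big(e^{-V}-e^{-U}\big)\ge0.
$$

The integrand is negative wherever $V\ne U$. Hence $V=U$ almost everywhere on $S$.

*Step 4: $S$ covers the tails.* By (F2), the log-concave function $e^{\xi\cdot y}p^*(y)$ is integrable for every $\xi\in\mathbb R^d$. It is therefore bounded, by (F5). Taking for $\xi$ large positive and negative multiples of the coordinate vectors shows that $U(y)/|y|\to\infty$. By convexity,

$$
|\nabla U(y)|\ge\frac{U(y)-U(0)}{|y|}\to\infty.
$$

So $S$ contains almost every point outside some ball. By continuity, $p=p^*$ outside that ball.

Two members of $\mathcal G$ with the same projection thus have densities that agree on a nonempty open set. These densities are real-analytic, so they agree everywhere. Finally, $U$ is finite and grows faster than linearly, so $P^*$ is not conical. ∎

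*Proof of Proposition 5.6.* The generators (2) are continuous by (F4). They satisfy the axioms on the stated families by Propositions 5.2, 5.3 and 5.5.

For the converse, we first approximate ordered pairs in $\mathcal P$ by ordered pairs in $\mathcal G$. Let $P\le_{\rm cx}P'$ have a martingale coupling $(X,Y)$. Choose increasing sequences of finite $\sigma$-fields $\mathcal A_n\subset\mathcal B_n$ that generate $\sigma(X)$ and $\sigma(X,Y)$, respectively. Put $X_n=\mathbb E[X\mid\mathcal A_n]$ and $Y_n=\mathbb E[Y\mid\mathcal B_n]$. These variables take finitely many values, converge in $L^1$ to $X$ and $Y$, and satisfy $\mathbb E[Y_n\mid\mathcal A_n]=X_n$.

Let $Z$ be an independent standard Gaussian vector. For $n\ge2$, define

$$
P_n=\big(1-\tfrac1n\big)\operatorname{Law}(X_n+Z/n)+\tfrac1n\,\mathcal N(0,I),
$$

and define $P_n'$ in the same way from $Y_n$. Both laws belong to $\mathcal G$, and $P_n\le_{\rm cx}P'_n$. They converge in $W_1$ to $P$ and $P'$. Axiom A3 on two-point families in $\mathcal G$ and continuity give $H(P)\le H(P')$.

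Taking $P=P'$ also shows that $\mathcal G$ is dense in $\mathcal P$. Axiom A2 gives the concavity inequality for any two laws in $\mathcal G$, and continuity extends it to $\mathcal P$.

Thus $H$ is concave and monotone on $\mathcal P$. Apart from entropy consistency, the necessity proof of Proposition 5.2 uses only these two properties and axioms A0 and A5 on the Gaussian scale family. That family is identifiable and lies in $\mathcal G$, so $H$ has the form (2). ∎
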